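# Identifying Sequential Bias without Ignorability: A Complete Criterion for Stochastic Service Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a service system, the decision made for one job can change the decisions and outcomes of later jobs. The lag effects that measure this sequential bias have been identified by assuming no unmeasured confounding. We instead allow a hidden process, on an arbitrary state space, that drives decisions, outcomes and service rates and responds to the system in turn. We assume that arrival times are exogenous and that decisions act through a known finite state, such as a vector of queue lengths. We prove that lag effects are identified if and only if further arrivals force the two post-decision states into a common state from which both can be reached again. When this holds at every state, the law of the system under every history-dependent policy is identified, without proxies or completeness conditions. From $n$ panels, the minimax error for a nondegenerate lag effect is $\exp(-\Theta(\sqrt{\log n}))$ in general and $\exp(-\Theta(\log n/\log\log n))$ in time-homogeneous systems. In the latter, a positively weighted lag effect can be estimated at the parametric rate up to logarithms. For a split-flow emergency department, routing effects are identified when each area has its own finite capacity, but not when capacity is pooled or infinite.

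## 1 Introduction

Many services are run by people who decide on one job after another. A triage physician routes patients, a transplant team answers organ offers, and a loan officer reviews applications. Each decision changes the resources left for later jobs, and it may change how later jobs are judged. David, Cochran and Zayas-Cabán (2023) call this influence *sequential bias*. They model a shift with a random number of jobs as a marked point process, define lag effects, and identify them under sequential ignorability.

Ignorability is hard to defend here, and those authors name unobserved common causes among their limitations. Suppose that a physician who sends one patient to a low-acuity area tends to send the next patient there too. The first decision may have caused the second. Alternatively, the main department may have been short-staffed for an hour. Such conditions are seldom recorded, they change during a shift, and they respond to the congestion that earlier decisions created.

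This raises two questions. First, in which systems can sequential bias be separated from a hidden process of this kind? Second, how much data does the separation require?

We answer both by using the random number of jobs as the source of identification. Consider a department with two areas of finite capacity. A rush of arrivals fills both areas, whatever the physician decides and whatever the hidden state. The rush therefore erases the decision that preceded it. A quick run of departures can then produce the queue lengths that the opposite decision would have produced. Such a detour imitates an intervention, except that it occurs at a rate $q$ that depends on the hidden state. Repeated detours occur at rates $q^2,q^3,\dots$, and a signed combination of these powers is nearly constant. That combination removes the confounding.

Theorem 1 shows that this mechanism accounts for every identifiable case. It gives a necessary and sufficient condition on the transition graph of the system. When the condition fails, even the sign of a lag effect is not identified. Theorem 2 gives estimators for all the policies that the condition covers, including those that override every decision, with lower bounds that match up to constants in the exponent. These rates are slow. Theorem 3 shows that in time-homogeneous systems a positively weighted lag effect can nevertheless be estimated almost at the parametric rate.

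Section 2 reviews related work. Section 3 presents the model and the criterion, and Section 4 treats estimation. Section 5 applies the criterion to split flow and other systems, and Section 6 concludes. Longer proofs are in the Appendix.

## 2 Literature Review

### 2.1 Stochastic Processes and Causal Inference

Lag effects descend from the work of Robins (1986) and Boruvka et al. (2018). Ryalen et al. (2026) and Ohlendorff et al. (2026) identify general regimes for marked point processes under continuous-time exchangeability. Building on Didelez (2008), Røysland et al. (2022) give graphical conditions under which hidden processes can be ignored. These results exclude a hidden process that directly drives both decisions and outcomes. Our criterion is complete in the sense of Shpitser and Pearl (2006), but its graph has system states as vertices rather than variables.

### 2.2 Unmeasured Confounding in Sequential Decisions

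Separating state dependence from heterogeneity is a classical problem (Heckman 1981). Available solutions use proportional hazards with fixed heterogeneity (Abbring and van den Berg 2003), use invertibility conditions on a hidden Markov state (Hu and Shum 2012), or give bounds (Torgovitsky 2019). Policy evaluation in confounded partially observed processes likewise relies on proxies with rank or completeness conditions (Tennenholtz et al. 2020, Shi et al. 2022). We require no such condition, and the hidden state need not be recoverable from the data.

### 2.3 Exogenous Variation in Service Systems

Kim et al. (2015) use congestion as an instrument for the effect of admission on the admitted patient. Lee et al. (2026) show that exogenous arrivals randomize treatment in a queue run by a known rule. The closest precedent for our argument is Agarwal et al. (2025). They combine random kidney offers with a choice shifter to identify transplant effects under selection on a fixed unobserved type. The idea that repeated opportunities reveal polynomials in a latent choice probability appears there and in de Paula and Tamer (2026). In our setting the type moves and reacts, both decisions may change the system, and service rates are also confounded.

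Our proofs borrow several standard devices: Doob's $h$-transform, Menger's theorem, the sparse product expansions of Smolyak (1963), and moment-matching lower bounds (Lepski et al. 1999). Slow estimation of parameters identified on thin sets is familiar from Khan and Tamer (2010).

## 3 Causal Framework

### 3.1 Notation

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the graph and on the numbers $\tau,\Lambda,k,\ell$ introduced below. The norm $\|B\|$ of a signed kernel is the supremum over $u$ of the total variation norm of $B(u,\cdot)$.

### 3.2 Setting

A panel is observed on $[0,\tau]$. Its *record* $r=(t_i,b_i,x_i)_{i\le N}$ lists the time, label and mark of each event. Labels lie in a finite set, and marks lie in a standard Borel space $\mathcal X$. There are two kinds of event.

- An *arrival* has label $0$ or $1$. The $k$th arrival is job $k$. Its time is $T_k$, its label is the decision $A_k$, and its mark consists of characteristics $X_k\in\mathbb R^l$ and an outcome $Y_k\in[-1,1]$. The number of jobs is $K$.
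- A *service event*, such as a departure or transfer, has any other label.

The system has a state $Z_t$ in a known finite set, with a fixed initial value. An event with label $b$ moves the state from $z$ to a known state $z\cdot b$. Both decisions are available at every state, while a service label may be available only at some. This defines a directed graph with *arrival edges* and *service edges*. We assume that every state can be reached from the initial state. A *word from $y$ to $y'$* is a possibly empty path from $y$ to $y'$, written as its sequence of labels.

### 3.3 Causal Model

Let $U_t$ be a hidden process on an unknown standard Borel space, with unknown initial law $\pi$.

**Assumption 1** (Dynamics). The pair $(Z_t,U_t)$ is a Markov jump process. From $(z,u)$ at time $t$, the hidden state jumps into $du'$ at rate $\gamma_t(z,u;du')$, and nothing is recorded. An event with label $b$ and mark in $dx$ occurs at rate $\nu_t(z,u,b;dx)$. It moves $Z$ to $z\cdot b$ and leaves $U$ unchanged at that instant.

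Thus $U$ may affect characteristics, decisions, outcomes and service rates, and decisions affect $U$ through $Z$. The substantive restriction is that a decision has no instantaneous effect other than its effect on $Z$.

**Assumption 2** (Exogenous arrival times). The arrival rate $\lambda(t,z)=\nu_t(z,u,0;\mathcal X)+\nu_t(z,u,1;\mathcal X)$ does not depend on $u$.

The arrival rate may depend on $Z$, so decisions may affect $K$. Define edge weights by

$$
\omega_{t,u}(z,b)=\begin{cases}\nu_t(z,u,b;\mathcal X)/\lambda(t,z)&\text{on arrival edges,}\\ \nu_t(z,u,b;\mathcal X)&\text{on service edges.}\end{cases}
$$

Fix $\Lambda>2$. Let $\Omega$ be the set of edge weightings $\omega$ with values in $[1/\Lambda,\Lambda]$ such that $\omega(z,0)+\omega(z,1)=1$ for all $z$. Write $\omega(w)$ for the product of the weights along a word $w$.

**Assumption 3** (Positivity and regularity). We have $\omega_{t,u}\in\Omega$ and $\lambda\in[1/\Lambda,\Lambda]$. The total hidden jump rate is at most $\Lambda$, and each $\omega_{t,u}(z,b)$ is $\Lambda$-Lipschitz in $t$.

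Let $\mathcal M$ be the class of models satisfying Assumptions 1–3. Let $\mathcal M_0$ be the subclass in which $\gamma$ and $\nu$ do not depend on $t$.

### 3.4 Potential Outcomes

A *policy* $g$ chooses an implemented decision $D_k$ as a measurable function of the record up to and including job $k$. The state then moves to $z\cdot D_k$ in place of $z\cdot A_k$. We say that $g$ *overrides* the decision if $D_k\ne A_k$. Randomized policies are mixtures of these.

As in Richardson and Robins (2013), the natural decision and mark are still generated and recorded, while the implemented decision is passed forward. We study effects on the future, and make no claim about the effect of $D_k$ on the mark of job $k$ itself.

Let $S^z_{t,t'}(u,du')$ be the probability, starting from $(z,u)$ at time $t$, that nothing is recorded in $(t,t']$ and $U_{t'}\in du'$. These kernels compose over adjacent intervals. Since the rates are bounded,

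$$
\|S^z_{t,t'}\|\le1,\qquad \|S^z_{t,t'}-I\|\le C(t'-t).\tag{1}
$$

If $z_i$ is the state after event $i$ under $g$, the record has law

$$
P^g(dr)=\pi S^{z_0}_{0,t_1}\prod_{i=1}^N\Big[\nu_{t_i}(z_{i-1},\cdot\,,b_i;dx_i)\,S^{z_i}_{t_i,t_{i+1}}\Big]\mathbf 1\;dt_1\cdots dt_N.\tag{2}
$$

Here $t_{N+1}=\tau$, and the kernels are composed from left to right. The observed law $P$ corresponds to $D_k=A_k$. A quantity is *identified* if it has the same value in any two models with the same $P$.

### 3.5 Lag Effect

Fix a state $z$, a lag $\ell\ge1$, and an index $k$ such that job $k$ can find the system in $z$. Let $g_a$ be the policy that sets $D_k=a$ if job $k$ finds $z$, and overrides nothing else.

**Definition 1** (Lag effects at $z$). Let $\mathcal E$ be an event in the record on which job $k$ finds $z$. Provided the conditioning events have positive probability, set

$$
\zeta(\mathcal E)=E^{g_1}[Y_{k+\ell}\mid\mathcal E,K\ge k+\ell]-E^{g_0}[Y_{k+\ell}\mid\mathcal E,K\ge k+\ell].
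$$

Write $\zeta$ when $\mathcal E$ is the event that job $k$ finds $z$.

This is the lag effect of David et al. (2023), with the conditioning variables expressed as an event.

### 3.6 Identification

Call a state $v$ *unavoidable* from $y$ if a walk from $y$ along arrival edges, chosen by fair coin flips, visits $v$ with probability one. A visit at time zero counts. Equivalently, every state that the walk can reach before $v$ has a path of arrival edges to $v$. This can be checked by graph search.

**Definition 2** (Recoverability). Decision $a$ is *recoverable at $z$* if there is a state $v$ such that

1. $v$ is unavoidable from both $z\cdot0$ and $z\cdot1$, and
2. $z\cdot a$ can be reached from $v$ along edges of either kind.

A policy is *admissible* if, whenever it overrides, the implemented decision is recoverable at the current state.

**Theorem 1** (Complete criterion).

(a) For every admissible policy $g$, the law $P^g$ is identified in $\mathcal M$.

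(b) Suppose that one of the decisions is not recoverable at $z$. Then there are two models in $\mathcal M_0$, each with six hidden states and $\lambda\equiv1$, that have the same observed law but nonzero lag effects $\zeta(\mathcal E)$ of opposite signs. Here $\mathcal E$ is the event that job $k$ finds $z$ and $X_k=1$, for a binary characteristic.

Consequently, all lag effects at $z$ are identified if and only if both decisions are recoverable at $z$. The laws under all policies are identified if and only if this holds at every state.

Part (a) covers any function of the record, including later decisions, waiting times and throughput. Appendices A and B prove the two parts. The first rests on the following lemma, which combines words so that their total weight hardly depends on the hidden state.

**Lemma 1** (Balancing). Suppose that $v$ is unavoidable from $y$ and $y'$, and that $y'$ can be reached from $v$. For each $j\ge1$ there are coefficients $c_j(w)$, supported on words from $y$ to $y'$ of length at most $Cj$, such that

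$$
\sum_w|c_j(w)|\le e^{Cj},\qquad \sup_{\omega\in\Omega}\Big|\sum_w c_j(w)\,\omega(w)-1\Big|\le e^{-j}.
$$

**Proof.** Walk from $y$ or $y'$ along arrival edges with probabilities $\omega$. Until it hits $v$, the walk has a path of bounded length to $v$, and each step of that path has probability at least $1/\Lambda$. The hitting time $H$ therefore has a geometric tail, uniformly over $\Omega$. Choose $\theta>0$ so that $Ee^{\theta H}\le2$ uniformly.

Fix a word $w_*$ from $v$ to $y'$, of length $d$, and put $q=\Lambda^{-d}\omega(w_*)\in[\Lambda^{-2d},1]$. Consider the words

$$
f_1w_*f_2w_*\cdots f_iw_*,
$$

where $f_1$ starts at $y$, the other $f$'s start at $y'$, and each $f$ follows arrival edges until its first visit to $v$. This decomposition is unique, and the choices for each $f$ have total weight one. The weights of these words, multiplied by $\Lambda^{-id}$, therefore sum to $q^i$. Those with $|f_1|+\dots+|f_i|>L$ contribute at most $2^ie^{-\theta L}$.

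Discard those words and substitute the rest into

$$
1-(1-q)^m=\sum_{i=1}^m(-1)^{i+1}\binom mi q^i.
$$

The result differs from $1$ by at most $(1-\Lambda^{-2d})^m+3^me^{-\theta L}$. This is at most $e^{-j}$ if $m$, and then $L$, are large enough multiples of $j$. Each remaining word has length at most $L+md$ and a coefficient of size at most $2^m$, and there are at most $e^{Cj}$ such words. ∎

## 4 Estimation

We observe $n$ independent panels. In this section $\lambda$ is treated as known, and no other part of the model is estimated.

### 4.1 Estimating Procedure

Let $g$ be admissible, let $F$ be a function of the record with $|F|\le1$, and put $\psi=E^g[F]$.

A *parse* of an observed record divides its events into a retained record $r$ and detour events, subject to the following rule. Run $g$ on $r$. Whenever an override produces a state $y'$ in place of $y\ne y'$, the detour events between that arrival and the next retained event must spell a word from $y$ to $y'$. There are no other detour events. After each detour, the observed system is thus in the state it would occupy under $g$.

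Let $\delta_j=e^{-C_1j}$, with $C_1$ a large constant. Suppose that the $i$th detour spells $w$, follows an arrival at time $t$, and ends at time $s$. Let $t'$ be the time of the next retained event, or $\tau$ if there is none. Let $\lambda_i$ be the product of the arrival rates at the arrivals in this detour. Set $\kappa_{i,0}=0$ and

$$
\kappa_{i,j}=\frac{c_j(w)\,|w|!}{\lambda_i\,\delta_j^{|w|}}\;\mathbb 1\{s<t+\delta_j<t'\},
$$

where $c_j$ comes from Lemma 1. With $J$ the number of detours in a parse, define

$$
\Phi_m=\sum_{\text{parses}}F(r)\sum_{\substack{j_1,\dots,j_J\ge1\\ j_1+\dots+j_J\le m}}\ \prod_{i=1}^J(\kappa_{i,j_i}-\kappa_{i,j_i-1}).
$$

The inner sum is $1$ when $J=0$. The estimator is the average of $\Phi_m$ over panels. All detours share the single budget $m$, which is why an unbounded number of overrides does not worsen the form of the rate.

**Proposition 1** (Bias and variance). Uniformly over $\mathcal M$, $g$ and $F$, and for all $m\ge1$,

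$$
|E\Phi_m-\psi|\le Ce^{-m/2},\qquad E\Phi_m^2\le e^{Cm^2}.
$$

The proof is in Appendix A.

### 4.2 Minimax Rates

Call $z$ *nondegenerate* if, for some $a$, an infinite path of arrival edges from $z\cdot(1-a)$ never visits $z\cdot a$. Set

$$
r_n(\mathcal M)=\sqrt{\log n},\qquad r_n(\mathcal M_0)=\frac{\log n}{\log\log n}.
$$

**Theorem 2** (Minimax rates). Let $\mathcal N$ be $\mathcal M$ or $\mathcal M_0$, and let $n$ be sufficiently large.

(a) For every admissible $g$ and $|F|\le1$, some estimator satisfies $\sup_{\mathcal N}E|\hat\psi-\psi|\le e^{-c\,r_n(\mathcal N)}$.

(b) If $z$ is nondegenerate and both decisions are recoverable at $z$, then

$$
e^{-C\,r_n(\mathcal N)}\le\inf_{\hat\zeta}\sup_{\mathcal N}E|\hat\zeta-\zeta|\le e^{-c\,r_n(\mathcal N)}.
$$

The proof is in Appendix C. The constructions behind our negative results also show that neither exogenous arrivals nor unbounded panel length can be dropped.

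**Proposition 2** (Role of the arrivals).

(a) If the arrival rate may depend on the hidden state, the lag effects at $z$ fail to be identified whenever $z\cdot0\ne z\cdot1$.

(b) If only the first $m$ events of each panel are kept, for any fixed $m$, then $\zeta$ is not identified in $\mathcal M$ at any nondegenerate state.

### 4.3 A Weighted Lag Effect

David et al. (2023) observe that their estimator targets an overlap-weighted effect. A related change of target removes almost all of the cost in Theorem 2 for time-homogeneous systems.

For a positive function $W$ on $\Omega$, give each panel the weight $W(\omega_u)$, where $u=U_{T_k}$. Let $\zeta_W$ be the lag effect $\zeta$ in this reweighted population. The weight is determined before decision $k$. If $\lambda$ is constant, then $\zeta_W$ is a convex combination of the lag effects conditional on $(T_k,U_{T_k})$. In that case it has their sign whenever they share one, and equals them whenever they are constant.

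**Theorem 3** (Nearly parametric rate). Suppose both decisions are recoverable at $z$. There is a polynomial $W$, positive on $\Omega$ and determined by the graph, and an estimator such that, for $n\ge3$,

$$
\sup_{\mathcal M_0}E|\hat\zeta_W-\zeta_W|\le C\,n^{-1/2}(\log n)^C.
$$

The proof is in Appendix D.

## 5 Case Study

We apply the criterion to models of the systems that motivated David et al. (2023). No data are analyzed.

In a split-flow emergency department, let $Z=(q_0,q_1)$ count the patients assigned to traditional rooms and to the low-acuity area. Decision $a$ raises $q_a$ by one when there is space, and a departure lowers a positive count by one.

**Dedicated capacity.** Suppose that $q_0\le c_0$ and $q_1\le c_1$, and that a patient sent to a full area overflows to the other or is diverted. The state $(c_0,c_1)$ is unavoidable from every state, and departures lead from it to every state. Hence every routing policy is identified, even if hidden conditions drive both routing and length of stay. Arrivals never lower a count, so every state with $z\cdot0\ne z\cdot1$ is nondegenerate and Theorem 2(b) applies.

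**Pooled capacity.** Suppose that the only constraint is $q_0+q_1\le c$, and let $z$ not be full. Repeating decision $0$ from $z\cdot0$ and repeating decision $1$ from $z\cdot1$ give disjoint paths. They end in different full states, which arrivals cannot leave. No state is unavoidable from both, so the lag effects at $z$ are not identified.

**Infinite capacity.** The state space is now infinite, but the construction in Appendix B still applies (Step 5 there). The lag effects are not identified, although they are for every finite pair of dedicated capacities.

**Admission and offers.** If rejection changes nothing, then $z\cdot0=z$, and $z\cdot1$ is unavoidable from $z$. Acceptance is therefore always recoverable. Rejection is recoverable exactly when the system can return from $z\cdot1$ to $z$.

**Sequential evaluation.** Let $Z$ be the last $L$ decisions of a judge or loan officer, in the spirit of Chen et al. (2016). Every state is unavoidable from every state. The effect of remembered decisions is thus identified separately from hidden changes in the evaluator's standards or in the applicant pool.

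## 6 Conclusion

With exogenous arrival times, whether sequential bias can be separated from hidden confounding is decided by the transition graph of the system. Arrivals must be able to erase the decision, and the system must be able to return. The same condition identifies the consequences of changing the whole policy.

Several limitations remain. Our assumptions replace ignorability and are not implied by it. In particular, recorded events must influence the future only through a known finite state, whereas David et al. (2023) allow arbitrary dependence on the observed history. Failure of the criterion means that some observed laws are ambiguous, not that all are. The estimation results take the arrival rate as known, and their constants can grow rapidly with capacity because the informative detours become rare. The estimators are therefore most plausible for small units or short memories. Theorem 2 shows that a polynomial rate for the unweighted effect requires further assumptions, whatever the estimator.

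## References

Abbring, J. H. and van den Berg, G. J. (2003). The nonparametric identification of treatment effects in duration models. *Econometrica* 71, 1491–1517.

Agarwal, N., Hodgson, C. and Somaini, P. (2025). Choices and outcomes in assignment mechanisms: The allocation of deceased donor kidneys. *Econometrica* 93, 395–438.

Boruvka, A., Almirall, D., Witkiewitz, K. and Murphy, S. A. (2018). Assessing time-varying causal effect moderation in mobile health. *JASA* 113, 1112–1121.

Chen, D. L., Moskowitz, T. J. and Shue, K. (2016). Decision making under the gambler's fallacy. *Quarterly Journal of Economics* 131, 1181–1242.

David, J. C., Cochran, A. and Zayas-Cabán, G. (2023). Unveiling bias in sequential decision making: A causal inference approach for stochastic service systems. arXiv preprint. Revised version in *Stochastic Systems* (2026), doi:10.1287/stsy.2023.0034.

de Paula, Á. and Tamer, E. (2026). Stochastic potential choices and outcomes. arXiv:2607.21413.

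Didelez, V. (2008). Graphical models for marked point processes based on local independence. *JRSS B* 70, 245–264.

Heckman, J. J. (1981). Heterogeneity and state dependence. In *Studies in Labor Markets*. University of Chicago Press.

Hu, Y. and Shum, M. (2012). Nonparametric identification of dynamic models with unobserved state variables. *Journal of Econometrics* 171, 32–44.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78, 2021–2042.

Kim, S.-H., Chan, C. W., Olivares, M. and Escobar, G. (2015). ICU admission control. *Management Science* 61, 19–38.

Lee, J., Sundberg, J., Welle, P. and Wilder, B. (2026). Learning treatment effects during resource allocation via priority-queue randomization. arXiv:2605.25169.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

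Ohlendorff, J. S., Røysland, K., Munch, A. and Gerds, T. A. (2026). Identification of causal effects under treatment-assigned-at-visit interventions in continuous time. arXiv:2612.07370.

Richardson, T. S. and Robins, J. M. (2013). Single world intervention graphs. Working Paper 128, University of Washington.

Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling* 7, 1393–1512.

Røysland, K., Ryalen, P., Nygård, M. and Didelez, V. (2022). Graphical criteria for the identification of marginal causal effects in continuous-time survival and event-history analyses. arXiv:2202.02311.

Ryalen, P. C., Stensrud, M. J. and Røysland, K. (2026). On causal inference with marked point process data. arXiv:2604.12977.

Shi, C., Uehara, M., Huang, J. and Jiang, N. (2022). A minimax learning approach to off-policy evaluation in confounded partially observable Markov decision processes. *ICML*.

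Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady* 4, 240–243.

Tennenholtz, G., Shalit, U. and Mannor, S. (2020). Off-policy evaluation in partially observable environments. *AAAI*.

Torgovitsky, A. (2019). Nonparametric inference on state dependence in unemployment. *Econometrica* 87, 1475–1505.

# Appendix

Let $R$ be $\Lambda$ times the number of labels. Under any policy, the number of events in an interval of length $\delta$ is stochastically dominated by a Poisson variable with mean $R\delta$.

## A Proof of Identification (Proposition 1 and Theorem 1(a))

**Step 1: Approximate one override.** Suppose that an override at time $t$ produces $y'$ in place of $y\neq y'$, and that the following gap ends at $t'$. For a word $w$ from $y$ to $y'$ of length $d$, and times $t<s_1<\dots<s_d<t'$, put

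$$
\Pi(w,s)=S_{t,s_1}M_1S_{s_1,s_2}\cdots M_d\,S^{y'}_{s_d,t'}.
$$

Each $S$ carries the state reached along $w$, and $M_i$ multiplies by the weight $\omega_{s_i,u}$ of the $i$th edge.

Suppose $s_d<t+\delta_j$. Replace the first $d$ kernels $S$ by $I$, each $M_i$ by its value at time $t$, and the last kernel by $S^{y'}_{t,t'}$. By (1) and Assumption 3,

$$
\big\|\Pi(w,s)-\omega_{t,\cdot}(w)\,S^{y'}_{t,t'}\big\|\le C(d+1)\Lambda^d\delta_j.
$$

Define $B_0=0$ and

$$
B_j=\mathbb 1\{t'-t>\delta_j\}\sum_wc_j(w)\frac{|w|!}{\delta_j^{|w|}}\int_{t<s_1<\dots<s_{|w|}<t+\delta_j}\Pi(w,s)\,ds.
$$

Each normalized integral is an average. By Lemma 1, for large enough $C_1\ge2$,

$$
\|B_j-S^{y'}_{t,t'}\|\le2e^{-j}+\mathbb 1\{t'-t\le\delta_j\}\le Ce^{-j}(t'-t)^{-1/2}.
$$

The last step bounds the indicator by $(\delta_j/(t'-t))^{1/2}$. It follows that

$$
S^{y'}_{t,t'}=\sum_{j\ge1}(B_j-B_{j-1}),\qquad\|B_j-B_{j-1}\|\le Ce^{-j}(t'-t)^{-1/2}.\tag{3}
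$$

**Step 2: Compute the mean.** In (2), substitute (3) in each of the $J$ gaps that follow a state-changing override. Let $\psi_m$ be the integral of $F$ against the terms with $j_1+\dots+j_J\le m$.

To compute $E\Phi_m$, apply (2) to the observed law. An observed record with a parse is equivalent to a retained record together with its detours. Each retained event occurs from the same state as under $g$, so it contributes the same factor $\nu$. Integrating out the marks of a detour and dividing by $\lambda_i$ leaves $\Pi(w,s)$. Summing over its word and integrating over its times thus turns $\kappa_{i,j}$ into $B_j$. Hence $E\Phi_m=\psi_m$. Step 4 justifies the interchange of sums and integrals.

**Step 3: Bound the bias.** The omitted indices satisfy

$$
\sum_{j_1+\dots+j_J>m}e^{-(j_1+\dots+j_J)}\le e^{-m/2}\Big(\sum_{j\ge1}e^{-j/2}\Big)^J\le2^Je^{-m/2}.
$$

For a record with $N$ events, there are at most $2^N$ choices of the overridden gaps. Summing over the label and mark of an event costs at most $R$. Every other gap following an event has a kernel of norm at most $1\le(\tau/(t_{i+1}-t_i))^{1/2}$. By (3) and the Dirichlet integral,

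$$
|\psi-\psi_m|\le e^{-m/2}\sum_{N\ge0}C^N\!\int\prod_{i=1}^N(t_{i+1}-t_i)^{-1/2}dt
=e^{-m/2}\sum_{N\ge0}\frac{\big(C\,\Gamma(1/2)\sqrt\tau\big)^N}{\Gamma(1+N/2)}\le Ce^{-m/2}.
$$

**Step 4: Bound the second moment.** Lemma 1 gives $|\kappa_{i,j}|\le e^{Cj^2}$. An observed record with $N$ events has at most $2^N$ parses. Each has at most $2^m$ index vectors, and these satisfy $\sum_ij_i^2\le m^2$. Thus $|\Phi_m|\le2^Ne^{Cm^2}$, and Poisson domination gives $E\Phi_m^2\le e^{Cm^2}$. This proves Proposition 1.

**Step 5: Identify the law.** The mean measure of the arrivals that find $z$ is $\lambda(t,z)P(Z_t=z)\,dt$. Hence $P$ determines $\lambda$ almost surely at the observed arrivals, and so it determines $\Phi_m$. Since $E^g[F]=\lim_mE\Phi_m$ for every $|F|\le1$, it determines $P^g$. ∎

## B Proof of Completeness (Theorem 1(b) and Proposition 2(a))

Fix $a$, and write $y'=z\cdot a$ and $y=z\cdot(1-a)$. Let $\bar\omega$ put weight $1/2$ on arrival edges and $1$ on service edges.

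**Step 1: Construct a pair of models.** Take finitely many weightings $\omega_i\in\Omega$ close to $\bar\omega$, real numbers $\sigma_i$ with $\sum_i|\sigma_i|=1$, and an interval $\mathcal I\subseteq[0,\tau]$. For $\varepsilon=\pm1$, define a model with $\lambda\equiv1$ as follows.

The hidden states are an initial idle state, the indices $i$, and absorbing states $e_{-1},e_0,e_1$. The weights are $\omega_i$ in state $i$ and $\bar\omega$ otherwise. A job's outcome is $\pm1$ in state $e_{\pm1}$ and $0$ otherwise. Its characteristic is a fair coin unless stated otherwise. There are three kinds of hidden jump.

- *Entry.* While $t\in\mathcal I$ and $Z_t=z$, the idle state jumps to $i$ at rate $|\sigma_i|$.
- *Reveal.* While $t\in\mathcal I$ and $Z_t=y'$, state $i$ jumps to $e_{\varepsilon\operatorname{sign}\sigma_i}$ at rate $1$.
- *Silent exit.* State $i$ jumps to $e_0$ at rate $\frac12+\sum_b(1-\omega_i(Z_t,b))$, summed over the available service labels.

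The last rate lies in $[0,1]$ when $\omega_i$ is close to $\bar\omega$. The models then belong to $\mathcal M$, and to $\mathcal M_0$ if $\mathcal I=[0,\tau]$. The silent exit makes the total rate of all transitions from $(Z_t,i)$ independent of $i$.

Trajectories without a reveal contribute equally to both models and have all outcomes zero. For a trajectory with a reveal, call the entry time, the reveal time and the record without outcomes its *skeleton*. The joint density of the skeleton and the index $i$ is $|\sigma_i|L_i$ times a nonnegative factor free of $i$ and $\varepsilon$. Here $L_i$ is the product of the edge weights and characteristic probabilities of the events between entry and reveal. This holds for the observed law and under $g_0$ and $g_1$. It has two consequences.

First, the observed laws $P_+$ and $P_-$ differ only through skeletons with $\sum_i\sigma_iL_i\ne0$. Second, for $a'\in\{0,1\}$ and $\mathcal E$ not involving outcomes,

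$$
E_\varepsilon^{g_{a'}}[Y_{k+\ell};\,\mathcal E,\,K\ge k+\ell]=\varepsilon\int\sum_i\sigma_iL_i\;d\mu_{a'},\tag{4}
$$

where $\mu_{a'}$ is a nonnegative measure on skeletons in $\mathcal E$ whose reveal precedes job $k+\ell$. The probabilities of the conditioning events do not depend on $\varepsilon$. Hence $\zeta_-(\mathcal E)=-\zeta_+(\mathcal E)$.

**Step 2: Reduce to a sign computation.** Suppose that $a$ is not recoverable at $z$. Take $\mathcal I=[0,\tau]$ and $i\in\{1,2\}$. Let $V$ be the set of states that can reach $y'$. It contains $z$, and every word ending in $V$ lies entirely in $V$. We will find $h>0$ on $V$ such that

$$
L_2(w)=L_1(w)\,h(s')/h(s)\tag{5}
$$

for every word $w$ from $s$ to $s'$ in $V$ and all characteristics along it. Choose $\sigma_2>0$ and $\sigma_1=-\sigma_2h(y')/h(z)$. Then $\sum_i\sigma_iL_i$ vanishes on all words from $z$ to $y'$, so $P_+=P_-$.

For the same reason, only skeletons with job $k$ between entry and reveal contribute to (4). The events in that period form a word $w_1$ from $z$ to $z$, then job $k$, then a word $w_2$ from $z\cdot a'$ to $y'$. Let $\chi_i$ be the rate of arrivals with $X=1$ in state $(z,i)$. After summing over the natural decision $A_k$, the integrand in (4) is

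$$
\sigma_2h(y')L_1(w_1)L_1(w_2)\Big[\frac{\chi_2}{h(z\cdot a')}-\frac{\chi_1}{h(z)}\Big].\tag{6}
$$

For $a'=a$, the skeletons with both words empty have positive measure.

**Step 3: The case $y\notin V$.** Take $\omega_1=\omega_2=\bar\omega$ and $h\equiv1$. In state $(z,2)$, let a job with decision $1-a$ have $X=1$ with probability $3/4$. That edge leaves $V$, so (5) holds, while $\chi_2>\chi_1$. By (6), the integral in (4) is positive for $a'=a$. It is zero for $a'=1-a$, because no word $w_2$ exists. Thus $\zeta_+(\mathcal E)\neq0$.

**Step 4: The case $y\in V$.** Call a state of $V$ *interior* if both of its arrival edges stay in $V$. Run the arrival walk on $V$, making the other states absorbing. Contract each closed communicating class of this stopped walk to a single sink.

No single vertex meets every path from $\{y,y'\}$ to the sinks. If a non-sink state did, the walks from $y$ and $y'$ would both visit it almost surely. If a sink did, both walks would almost surely enter that class and visit each of its states. Either way, a state of $V$ would be unavoidable from both, and $a$ would be recoverable.

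Menger's theorem states that, in a finite digraph, the maximum number of vertex-disjoint paths from one vertex set to another equals the minimum size of a vertex set meeting all such paths. It gives disjoint paths from $y$ to a sink $\mathcal C$ and from $y'$ to a different sink.

For decision probabilities $p$ in $(0,1)$ at the interior states, let $h_p(s)$ be the probability that the stopped walk from $s$ ends in $\mathcal C$. This is a rational function of $p$. As $p$ concentrates on the two paths, $h_p(y)-h_p(y')\to1$. The difference is therefore not identically zero, so it is nonzero for some $p$ arbitrarily close to $1/2$.

Let $\omega_1$ use this $p$ at interior states and agree with $\bar\omega$ otherwise. Put $h=1+\eta h_p$ with $\eta>0$ small, and define

$$
\omega_2(s,b)=\omega_1(s,b)\,h(s\cdot b)/h(s)\qquad\text{whenever }s\cdot b\in V.\tag{7}
$$

At interior states the two arrival weights sum to one, because $h$ is harmonic there. If exactly one arrival edge of a state leaves $V$, give it the complementary probability. Leave all other weights unchanged. For small $\eta$, the weighting $\omega_2$ lies in $\Omega$, is close to $\bar\omega$, and satisfies (5).

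Now $\chi_1=\chi_2$. The state $z$ is interior, so $h(z)$ lies strictly between $h(z\cdot0)$ and $h(z\cdot1)$. The bracket in (6) has opposite nonzero signs for the two decisions. Thus $\zeta_+(\mathcal E)\ne0$, which proves Theorem 1(b).

**Step 5: Two variants.** For two queues of infinite capacity, use (7) with $\omega_1=\bar\omega$ and $h(q_0,q_1)=(1-\eta)^{q_0}(1+\eta)^{q_1}$. This function is harmonic for the arrival walk, and its ratios along edges are uniformly close to one. It separates $z\cdot0$ from $z\cdot1$, so the same conclusion follows.

For Proposition 2(a), take $\omega_1=\bar\omega$ and any $h$ close to $1$, defined on all states, with $h(z\cdot0)\ne h(z\cdot1)$. Let (7) define all event *rates* in hidden state $2$, and adjust the silent exit to offset the change in the arrival rate as well. Then (5) holds, and $\chi_2/\chi_1=\bar h/h(z)$, where $\bar h=(h(z\cdot0)+h(z\cdot1))/2$. The bracket in (6) has the sign of $\bar h-h(z\cdot a')$, which is again opposite for the two decisions. ∎

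## C Proof of Minimax Rates (Theorem 2 and Proposition 2(b))

**Step 1: Upper bound in $\mathcal M$.** By Proposition 1, the average of $\Phi_m$ has error at most $Ce^{-m/2}+e^{Cm^2}n^{-1/2}$. Take $m=\lfloor c\sqrt{\log n}\rfloor$ with $c$ small.

**Step 2: Extrapolate to instantaneous detours.** A *padded record* is a record $r$ with $d$ extra events inserted, each at zero delay after the preceding event, such that all the labels together form a path from the initial state. Assign it the observational product (2), integrating out the marks of the extra events and using Lebesgue measure only for the times in $r$. A *padded functional of order $d$* is the integral against this measure of a known function $G$ with $|G|\le1$.

**Lemma 2** (Extrapolation). In $\mathcal M_0$, for $n\ge3$, a padded functional of order $d\ge1$ can be estimated with root mean square error at most $(Cd\log^2n)^d\,n^{-1/2}$.

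**Proof.** Here $S^z_{t,t'}=\exp((t'-t)Q_z)$ with $\|Q_z\|\le C$, which is also defined for complex durations. Let $\xi$ be uniform on $\{\xi\in[0,1]^d:\sum_i\xi_i=1\}$. In the product (2), give the $i$th extra event the delay $\theta\tau\xi_i$, and multiply the other $N+1$ waiting times by $1-\theta$. Keep the argument of $G$ unchanged, integrate, and average over $\xi$. Call the result $\varphi(\theta)$.

The target is $\varphi(0)$. The function $\varphi$ is entire, and for $|\theta|\le2$,

$$
|\varphi(\theta)|\le C\sum_{N\ge0}(2R)^{N+d}\tau^N/N!\le C^d.
$$

By Cauchy's estimates, $\varphi$ is within $C^d4^{-D}$ of its Taylor polynomial of degree $D$ on $[0,1/2]$.

Markov's polynomial inequality on $[0,1/2]$ states that $\sup|f'|\le4D^2\sup|f|$ when $\deg f\le D$. Hence $|f|\ge\frac12\sup|f|$ on an interval of length $1/(8D^2)$, and

$$
|f(0)|\le2d(8D^2)^d\int_0^{1/2}|f(\theta)|\,\theta^{d-1}d\theta.
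$$

By the Hahn–Banach theorem, there is a function $H$ supported on $[0,1/2]$, with $|H|\le2d(8D^2)^d$, such that $\int Hf\,\theta^{d-1}d\theta=f(0)$ for all such $f$.

Given an observed record, consider each way to designate $d$ events as extra, leaving $N$ others. Let $\theta\tau$ be the sum of the waiting times preceding the extra events. Delete those waiting times and divide the others by $1-\theta$ to obtain a padded record. Form the statistic

$$
\sum_{\text{designations}}G\cdot H(\theta)\,\frac{(d-1)!}{\tau^d(1-\theta)^N},
$$

with $G=0$ if the first event is designated. Under this change of variables, Lebesgue measure on the observed times becomes

$$
(1-\theta)^N\,dt\;\frac{\tau^d\theta^{d-1}}{(d-1)!}\,d\theta\;\mathrm{Unif}(d\xi).
$$

The statistic therefore has mean $\int H\varphi\,\theta^{d-1}d\theta$, which is within $(CD^2)^d4^{-D}$ of $\varphi(0)$. Its absolute value is at most $4^{N+d}(CdD^2)^d$, where $N+d$ is the observed number of events. Average over panels, use Poisson domination, and take $D=\lceil\log n\rceil$. ∎

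**Step 3: Upper bound in $\mathcal M_0$.** Repeat Step 3 of Appendix A with $B_j$ replaced by $\big(\sum_wc_j(w)\omega_\cdot(w)\big)S^{y'}_{t,t'}$. By Lemma 1, (3) still holds, so the truncated expansion is within $Ce^{-m/2}$ of $\psi$.

Group its terms by the total detour length $d\le Cm$. Each group is a padded functional multiplied by a known constant of size at most $e^{Cm}$, where $G$ absorbs the division by the arrival rates. The group $d=0$ is an ordinary expectation. By Lemma 2, the total error is at most

$$
Ce^{-m/2}+(Cm\log^2n)^{Cm}n^{-1/2}.
$$

Taking $m=\lfloor c\log n/\log\log n\rfloor$ with $c$ small completes part (a).

The effect $\zeta$ is a difference of two ratios of such means. Their denominators are at least $c$, because every available label has rate between $\Lambda^{-2}$ and $\Lambda$. Clipping the estimated numerators to $[-1,1]$ and denominators to $[c,1]$ gives the upper bound in part (b).

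**Step 4: Match moments.** Choose $a$ as in the definition of nondegeneracy. We may assume $y'=z\cdot a\ne z$. Otherwise the loop at $z$ avoids $z\cdot(1-a)$, and we exchange the two decisions.

Let $\mathcal G$ be the set of states from which some infinite arrival path avoids $y'$. It contains $y$ and $z$. At each state choose a preferred decision, in such a way that preferred decisions never leave $\mathcal G$. Let $\omega^\theta$ put weight $1-\theta/2$ on the preferred decision, $\theta/2$ on the other, and $\theta$ on service edges. Then $\omega^1=\bar\omega$. Each $\omega^\theta(w)$ is a polynomial in $\theta$ of degree at most $|w|$, and it vanishes at $\theta=0$ if $w$ leads from $\mathcal G$ to $y'$.

Fix a small $\eta>0$ and take the nodes $\theta_i=1-\eta i/m$ for $0\le i\le m$. Lagrange interpolation gives $f(0)=\sum_il_if(\theta_i)$ when $\deg f\le m$, with

$$
\sum_i|l_i|\le\sum_i\frac{(m/\eta)^m}{i!\,(m-i)!}\le(2e/\eta)^m.
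$$

Use the models of Appendix B, Step 1, with $\omega_i=\omega^{\theta_i}$ and $\sigma_i=\rho\,l_i$, where $\rho=1/\sum_i|l_i|\ge e^{-Cm}$. Then

$$
\sum_i\sigma_if(\theta_i)=\rho f(0)\qquad\text{whenever }\deg f\le m.\tag{8}
$$

Let $\mathcal I$ have length $\delta$ and center $\tau/2$. The probability of more than $m$ events in $\mathcal I$ is at most $\beta=(R\delta)^{m+1}/(m+1)!$. By (8), skeletons with at most $m$ events between entry and reveal do not distinguish the observed laws. Hence $\mathrm{TV}(P_+,P_-)\le\beta$.

**Step 5: Separate the effects.** In (4), skeletons with more than $m$ events between entry and reveal contribute at most $\beta$ in absolute value. Among the others, only those with job $k$ in that period contribute. Sum over the characteristics and over $A_k$. By (8), the integrand becomes $\rho\,\omega^0(w_1)\omega^0(w_2)$, with $w_1,w_2$ as in Appendix B.

This integrand is zero for $a'=1-a$. For $a'=a$ it is nonnegative, and it equals $\rho$ when both words are empty. The skeletons with both words empty have probability at least $c\delta^3$. To see this, require a fixed path to $z$ with $k-1$ arrivals while the hidden state stays idle. Then require entry, job $k$ and the reveal in the middle third of $\mathcal I$, followed by $\ell$ more arrivals. Since the conditioning probabilities lie in $[c,1]$,

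$$
|\zeta_+|\ge c\,e^{-Cm}\delta^3-C\beta,\qquad\zeta_-=-\zeta_+.\tag{9}
$$

**Step 6: Conclude.** The laws of $n$ panels are within $n\beta$ in total variation. Integrating the triangle inequality against their common part shows that every estimator has mean absolute error at least $|\zeta_+|(1-n\beta)$ in one of the two models.

For $\mathcal M$, take $m=\lceil2\sqrt{\log n}\rceil$ and $\delta=e^{-m}$. For $\mathcal M_0$, take $m=\lceil3\log n/\log\log n\rceil$ and $\delta=\tau$. In both cases $\beta\le n^{-2}$ for large $n$, and (9) gives the lower bound in Theorem 2(b).

For Proposition 2(b), we may assume $m\ge3$. A reveal affects the first $m$ events only if fewer than $m$ events precede it. By (8), the first $m$ events therefore have the same law in both models. By (9), $\zeta_+\ne\zeta_-$ when $\delta$ is small. ∎

## D Proof of the Nearly Parametric Rate (Theorem 3)

**Step 1: Choose a common state.** Let $v$ witness the recoverability of decision $0$. It reaches $z\cdot0$, hence the witness for decision $1$, and hence $z\cdot1$.

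Let $\mathcal A(s,s')$ be the linear span of the functions $\omega\mapsto\omega(w)$ on $\Omega$, over words from $s$ to $s'$. Concatenation gives $\mathcal A(s,s')\mathcal A(s',s'')\subseteq\mathcal A(s,s'')$. In particular, $\mathcal A(v,v)$ is an algebra containing the constants.

**Step 2: Construct the weight.** Let $\mathcal T$ be the set of states that the arrival walks from $z\cdot0$ and $z\cdot1$ can visit strictly before $v$. For $s\in\mathcal T\cup\{v\}$, choose words from $v$ to $s$ and from $s$ to $v$, both empty if $s=v$. Denote their weights by $q_s$ and $\rho_s$.

Let $\mathsf P$ be the matrix of arrival probabilities within $\mathcal T$, and let $\mathsf p$ be the vector of probabilities of stepping to $v$. Then $(I-\mathsf P)\mathbf 1=\mathsf p$. Since $v$ is unavoidable, $\mathsf P$ has spectral radius below one. Put

$$
\mathsf B=\operatorname{diag}(q)\,(I-\mathsf P)\operatorname{diag}(\rho),\qquad\Delta=\det\mathsf B>0,
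$$

with $\Delta=1$ if $\mathcal T$ is empty. The vector $(1/\rho_s)_{s\in\mathcal T}$ solves $\mathsf Bx=\operatorname{diag}(q)\,\mathsf p$. All entries of $\mathsf B$ and of the right-hand side belong to $\mathcal A(v,v)$. By Cramer's rule, $\Delta/\rho_s\in\mathcal A(v,v)$. Hence, for all $s\in\mathcal T\cup\{v\}$,

$$
\Delta=\rho_s\,(\Delta/\rho_s)\in\mathcal A(s,v),\qquad\Delta q_s=(q_s\rho_s)(\Delta/\rho_s)\in\mathcal A(v,v).
$$

Define $W=\Delta^2q_{z\cdot0}\,q_{z\cdot1}$, a positive polynomial. For all decisions $a$ and $a'$,

$$
W=\Delta\cdot\big(\Delta q_{z\cdot(1-a)}\big)\cdot q_{z\cdot a}\in\mathcal A(z\cdot a',z\cdot a).\tag{10}
$$

**Step 3: Estimate.** Let $|F|\le1$ vanish unless job $k$ finds $z$. Write $E^{g_a}[W(\omega_{U_{T_k}})F]$ using (2), and split it according to the natural decision $A_k=a'$. By (10), the factor $W$ is a fixed finite combination of weights of words from $z\cdot a'$ to $z\cdot a$. Each such word acts as an instantaneous detour after job $k$.

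The expectation is therefore a finite linear combination of padded functionals of bounded order, with bounded coefficients. By Lemma 2, it can be estimated with error at most $Cn^{-1/2}(\log n)^C$. Finally, $\zeta_W$ is a difference of two ratios of such expectations. Their denominators are bounded below because $W\ge c$ on the compact set $\Omega$. Clipping as in Appendix C completes the proof. ∎
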